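# Memoryless Thompson Sampling in Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exploration in an unknown average-reward Markov decision process with $S$ states, $A$ actions and diameter $D$. Posterior sampling algorithms for this problem keep one sampled model for a long episode, and such commitment is widely regarded as necessary. We show that it is not. Our algorithm draws a model from the posterior, draws a state-action pair from a near-optimal occupancy measure of that model, and repeats until the drawn state is the current one. It plays the drawn action and forgets all its draws.

For every prior, its Bayesian regret is $\tilde O(\sqrt{DSAT})$ plus a term polylogarithmic in $T$. The leading term is minimax optimal up to one logarithm. The algorithm knows neither $D$ nor $T$, and makes $O(S)$ draws per step in the long run. By contrast, averaging sampled policies with a fixed weight, which includes plain resampling at every step, has worst-case regret at least $(T-1)/8$ with only two states.

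## 1 Introduction

An agent that controls an unknown Markov decision process (MDP) along one trajectory must balance earning reward against gathering information. In the worst case, regret of order $\sqrt{DSAT}$ is unavoidable when $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$ (Jaksch et al., 2010). That lower bound averages over a finite family of models, so it also applies to Bayesian regret. Optimistic algorithms attain it up to logarithms and lower-order terms (Zhang & Ji, 2019; Boone & Zhang, 2024).

Thompson sampling explores by acting optimally for a model drawn from the posterior (Thompson, 1933). In bandits it draws afresh at every step. In MDPs it holds each draw for an episode (Strens, 2000; Osband et al., 2013), because independent draws can take exponentially long to cross a chain of states (Russo et al., 2018). Commitment has therefore been listed as a requirement for efficient exploration (Dimakopoulou & Van Roy, 2018).

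Without resets, episodes must be created artificially (Osband & Van Roy, 2016). Ouyang et al. (2017) use two stopping rules and obtain Bayesian regret $\tilde O(DS\sqrt{AT})$, where $D$ may be replaced by a bound on the bias span. Xu et al. (2024) resample at rare random times. For finite horizons, Goo & Hong (2026) prove that episodic posterior sampling is minimax optimal to leading order under every prior. Analyses of resampling at every step have relied on conditions that make the unknown parameter identifiable along the trajectory (Kim, 2017; Adelman et al., 2024).

Shi et al. (2022) proposed a different design, Double Thompson Sampling. It keeps one distribution over models and another over policies, mixes each new greedy policy into the latter, and draws a policy at every step. They state a bound of $\tilde O(D\sqrt{SAT})$. Their argument treats the average reward as affine under mixing of policies, which is false (Section 3.1). Their design nevertheless raises a basic question: can a second stage of sampling replace commitment?

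In this paper we show that it can. Average reward is affine in the occupancy measure, so we apply the second stage of sampling there. For every prior on MDPs of diameter at most $D$, the resulting algorithm has Bayesian regret
$$
O\!\left(\sqrt{HSAT}\,\log(SAT)+D^2S^9A^3\log^4(SAT)\right),
$$
where $H\le D+1$ is one plus the prior mean of the bias span (Theorem 4.8). To our knowledge, this is the first $\sqrt T$ bound in general communicating MDPs for a posterior sampler that retains no draw from one step to the next. Its leading term improves on that of Ouyang et al. by a factor of order at least $\sqrt{HS}$. We also show that policy averaging with a fixed weight is asymptotically optimal for each prior, but has no sublinear regret bound uniform over priors (Theorem 3.1).

The closest earlier idea is due to Tarbouriech et al. (2023), who act according to the posterior mean of the optimal occupancy measure. They work in finite-horizon MDPs with resets and independent stages, and their policy is fixed within each episode. Converting a mixture of policies into a Markov policy goes back to Derman & Strauch (1966). In our setting the policy changes at every step, its mixing time at step $t$ can be nearly linear in $t$, and the target measure need not be stationary for the true model. Our main technical result, Theorem 4.5, says that the trajectory follows this moving target anyway.

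Three known techniques enter the proofs: multiplicative perturbation bounds for Markov chains (O'Cinneide, 1993; Solan, 2003), the use of confidence sets to analyze posterior samples (Russo & Van Roy, 2014), and self-bounding variance estimates (Azar et al., 2017; Zhang & Ji, 2019).

## 2 Preliminaries

### 2.1 Notations

There are $S\ge2$ states and $A$ actions. A model $\theta$ assigns to each pair $(s,a)$ a joint law for a reward in $[0,1]$ and a next state. Its mean reward is $r_\theta(s,a)$ and its transition kernel is $P_\theta(s'|s,a)$. The "finite stochastic game" of Shi et al. has no opponent action and is a model of this kind.

For a function $v$ on states, $P_\theta v(s,a)$ and $\sigma_\theta(v)(s,a)$ are the mean and standard deviation of $v$ at the next state. We put $\mathrm{sp}(v)=\max v-\min v$, and also regard $v$ as a function on pairs. For functions on pairs, $\langle x,f\rangle=\sum_{s,a}x(s,a)f(s,a)$.

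A *flow* of $\theta$ is a nonnegative function $x$ on pairs such that
$$
\langle x,\,v-P_\theta v\rangle=0\quad\text{for every }v. \tag{1}
$$
Its mass is $|x|=\langle x,1\rangle$. An *occupancy measure* is a flow of mass one. The amount that $x$ *sends out of* a set of states $U$ is
$$
\sum_{s\in U}\sum_a\sum_{s'\notin U}x(s,a)P_\theta(s'|s,a).
$$

The true model is $\theta_*$, and we shorten the subscript $\theta_*$ to $*$. At time $t$ the agent sees $s_t$, plays $a_t$ and receives $R_t$. Let $\mathcal F_t$ be the history up to $s_t$, let $\nu_t$ be the law of $\theta_*$ given $\mathcal F_t$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\theta_*$. The count $N_t(s,a)$ is **one plus** the number of visits to $(s,a)$ before time $t$. The symbol $\lesssim$ hides absolute constants.

### 2.2 Problem Setting

**Assumption 2.1 (Prior).** The initial state is fixed, and $\theta_*$ is drawn from a known prior on a standard Borel space of models. The prior may have arbitrary correlations.

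**Assumption 2.2 (Diameter).** In every model and for all states $s\ne s'$, some policy reaches $s'$ from $s$ in expected time at most $D$.

We use the following standard facts (Puterman, 1994, Chapters 8–10). Each model has a deterministic stationary policy $\pi_\theta$ that is optimal for all discount factors $\gamma$ close to one. If $V_{\theta,\gamma}$ is the optimal discounted value, then $(1-\gamma)V_{\theta,\gamma}$ tends to the optimal average reward $J_\theta$, which does not depend on the state. Moreover, $V_{\theta,\gamma}-\min V_{\theta,\gamma}$ tends to a bias vector $h_\theta$ with $0\le h_\theta\le D$. The gaps
$$
\Delta_\theta=J_\theta+h_\theta-r_\theta-P_\theta h_\theta
$$
lie in $[0,D+1]$. We set $H=1+\mathbb E\,\mathrm{sp}(h_*)$.

By (1), every flow $x$ of $\theta$ satisfies
$$
\langle x,\Delta_\theta\rangle=|x|J_\theta-\langle x,r_\theta\rangle\le|x|. \tag{2}
$$
Let $\mu_\theta^{\rm opt}$ be the occupancy measure of a recurrent class of $\pi_\theta$, so that $\langle\mu_\theta^{\rm opt},\Delta_\theta\rangle=0$. Ties among policies and classes are broken in a fixed order, which makes all choices measurable.

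The Bayesian regret is $\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(J_*-R_t)$. Telescoping $h_*$ gives, for $1\le t_0\le T$,
$$
\mathrm{Reg}_T\le t_0+D+\mathbb E\sum_{t=t_0}^T\Delta_*(s_t,a_t). \tag{3}
$$

## 3 Method

Different models may prefer disjoint sets of states. To connect those sets, we add a small multiple of a tour to each optimal occupancy measure.

List the $SA$ pairs in a fixed cyclic order. In model $\theta$, start at the state of the first pair. Play its action, travel to the state of the next pair by a fastest policy, and continue until the cycle closes. Let $c_\theta(s,a)$ be the expected number of plays of $(s,a)$ on this tour. The tour is a closed walk through all pairs, so $c_\theta$ is a flow with
$$
c_\theta\ge1,\qquad |c_\theta|\le SA(D+1),
$$
and it sends at least $1$ out of every nonempty proper set of states.

Put $\ell_n=\log(8SAn)$. For $n$ a power of two, define
$$
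\kappa_n=\frac{C_0S^7A^2\ell_n^3}{n},\qquad
\mu_{\theta,n}=\frac{\mu_\theta^{\rm opt}+\kappa_nc_\theta}{1+\kappa_n|c_\theta|}. \tag{4}
$$
The absolute constant $C_0\ge1$ is fixed after Lemma 4.4. Since $\ell_n\ge\log16$, we have $\kappa_{2n}\le\kappa_n$.

> **Algorithm 1: Memoryless Thompson Sampling**
>
> **Input:** the prior.
>
> For $t=1,2,\dots$:
>
> 1. Let $n$ be the largest power of two with $n\le t$.
> 2. Draw $\theta\sim\nu_t$, then draw $(s,a)\sim\mu_{\theta,n}$.
> 3. If $s\ne s_t$, repeat Step 2 with fresh randomness.
> 4. Play $a$, observe $R_t$ and $s_{t+1}$, and update the posterior.

Only the posterior, the state and the clock pass from one step to the next.

### 3.1 Update Rule

For $n\le t<2n$, put
$$
\bar\mu_t=\mathbb E[\mu_{\theta_*,n}\mid\mathcal F_t],\qquad
p_t(s)=\sum_a\bar\mu_t(s,a),\qquad
\pi_t(a|s)=\frac{\bar\mu_t(s,a)}{p_t(s)}.
$$
Algorithm 1 plays $a_t\sim\pi_t(\cdot|s_t)$ after an expected $1/p_t(s_t)$ draws. Thus it weights each model by how often an agent following that model would be in the current state.

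For comparison, the mixing step of Shi et al. acts directly on policies. With a fixed weight $W\in[0,1)$ and a uniform initial policy $\rho_0$, it takes the form
$$
\theta_t\sim\nu_t,\qquad \rho_t=W\rho_{t-1}+(1-W)\pi_{\theta_t},\qquad a_t\sim\rho_t(\cdot|s_t). \tag{5}
$$
The case $W=0$ is plain resampling at every step. Their own weight depends on the data, and we do not analyze that choice.

**A two-state example.** Let states, actions and models all be indexed by $\{0,1\}$. Action $a$ moves to state $a$, so $D=1$. Changing state pays zero. Staying in state $s$ pays a Bernoulli reward with mean $\frac12+\xi\mathbf 1\{s=\theta\}$, where $0<\xi\le\frac14$.

The two constant policies have average rewards $\frac12$ and $\frac12+\xi$. Their equal mixture earns only $\frac14+\frac\xi4$, because it changes state half the time. Under a balanced posterior, Algorithm 1 changes state with probability $O(\kappa_n)$. Without the tour it would never move.

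**Theorem 3.1.** *Let $W\in[0,1)$ and use rule (5).*

1. *For every prior satisfying Assumptions 2.1 and 2.2, $\mathrm{Reg}_T=o(T)$.*
2. *For every $T$, there is a prior with $S=A=2$ and $D=1$, independent of $W$, for which $\mathrm{Reg}_T\ge(T-1)/8$.*

The proof is in Appendix A.

## 4 Main Results

Let $\epsilon_n=SA(D+1)\kappa_n$, and let $n_0$ be the least power of two with $\epsilon_{n_0}\le1$. Fix a power of two $n\ge n_0$ and call $\{n,\dots,2n-1\}$ the *window*. A *window time* is an $(\mathcal F_t)$-stopping time with values in the window.

We write $\ell,\kappa,\epsilon,\mu_\theta$ for $\ell_n,\kappa_n,\epsilon_n,\mu_{\theta,n}$. Note that $n\ge n\epsilon\ge D+1$. By (2) and (4),
$$
\mu_\theta(s,a)\ge\kappa/2\ge1/n,\qquad \langle\mu_\theta,\Delta_\theta\rangle\le\epsilon, \tag{6}
$$
and $\mu_\theta$ sends at least $\kappa/2$ out of every nonempty proper set of states.

### 4.1 Tracking Property of the Update Rule

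We first show that the agent visits pairs at roughly the rates $\bar\mu_t$. Lemma 4.1 compares plausible models with the true one. Lemma 4.2 gives potential functions that tolerate small relative changes in a Markov chain. Lemma 4.3 shows that $\bar\mu_t$ rarely changes by more than that tolerance. The confidence sets and segments below occur only in the analysis.

Let $\hat r_t$ and $\hat P_t$ be the empirical mean reward and transition law. At unvisited pairs, take zero and the uniform law. Put $\beta_t=\sqrt{40\ell/N_t}$. Let $C_t$ be the set of models satisfying, entrywise,
$$
\begin{aligned}
|\hat r_t-r_\theta|&\le\beta_t,\\
|\hat P_t-P_\theta|&\le\beta_t\sqrt{P_\theta}+\beta_t^2,\\
|(\hat P_t-P_\theta)h_\theta|&\le\beta_t\sigma_\theta(h_\theta)+D\beta_t^2.
\end{aligned}\tag{7}
$$
Let $\mathcal E_t$ be the event that $\theta_*\in C_t$ and $\nu_t(C_t^c)\le n^{-2}$.

**Lemma 4.1.** *With probability at least $1-n^{-9}$, we have $\theta_*\in C_t$ throughout the window. With probability at least $1-2n^{-6}$, the event $\mathcal E_t$ holds throughout the window. For $\theta,\theta'\in C_t$ and $0<\delta\le1$, entrywise,*
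$$
|P_{\theta'}-P_\theta|\le\delta P_\theta+32\beta_t^2/\delta. \tag{8}
$$

*Proof.* At an unvisited pair, (7) is trivial. Given $\theta_*$, the successive outcomes at each pair may be generated in advance as an i.i.d. sequence. For each sample size $m\ge1$, apply Hoeffding's inequality to the reward, and Bernstein's inequality to $h_*$ and the $S$ next-state indicators. Since $20\ell/m\le40\ell/(m+1)$, each inequality in (7) fails with probability at most $2e^{-10\ell}$. A union bound over pairs and $m\le2n$ gives
$$
4nSA(S+2)e^{-10\ell}\le n^{-9}.
$$
Hence $\mathbb E\,\nu_t(C_t^c)\le n^{-9}$. Markov's inequality and a union bound over $t$ prove the second claim.

For $x,y\ge0$, the inequality $|x^2-y^2|\le\beta y+\beta^2$ implies $|x-y|\le2\beta$, as one sees by separating $x+y\ge\beta$ from $x+y<\beta$. Therefore $|\sqrt{P_{\theta'}}-\sqrt{P_\theta}|\le4\beta_t$, and
$$
|P_{\theta'}-P_\theta|\le8\beta_t\sqrt{P_\theta}+16\beta_t^2\le\delta P_\theta+32\beta_t^2/\delta.\qquad\blacksquare
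$$

**Lemma 4.2.** *Let $Q$ be a stochastic matrix on the states, with stationary law $p$. Suppose that $\sum_{s\in U,\,s'\notin U}p(s)Q(s,s')\ge\lambda>0$ for every nonempty proper $U$. Let $\phi\ge0$, $m=\sum_sp(s)\phi(s)$ and $\eta=1/(8S)$. Then there are functions $v^+,v^-$, each of span at most $4Sm/\lambda$, such that*
$$
\begin{aligned}
\phi(s)+\sum_{s'}q(s')\big(v^+(s')-v^+(s)\big)&\le2m,\\
\phi(s)+\sum_{s'}q(s')\big(v^-(s')-v^-(s)\big)&\ge m/2
\end{aligned}
$$
*for every $s$ and every vector $q$ with $|q-Q(s,\cdot)|\le\eta Q(s,\cdot)$. The vector $q$ need not sum to one.*

*Proof.* Consider an auxiliary finite MDP whose actions at $s$ are the corners $q$ of this box. Action $q$ pays $\phi(s)/2$, moves to each $s'\ne s$ with probability $q(s')/2$, and otherwise stays at $s$. Every stationary policy is irreducible. The average-reward optimality equations for maximizing and for minimizing therefore have solutions. After multiplication by two, they read
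$$
g=\operatorname*{opt}_q\Big\{\phi(s)+\sum_{s'}q(s')\big(v(s')-v(s)\big)\Big\},
$$
where opt is max for $v^+$ and min for $v^-$. By linearity, the optimum may be taken over the whole box. It remains to bound $g$ and $\mathrm{sp}(v)$ in either case.

Choose optimizers $q_s$, and let $p'$ be the stationary law of the resulting chain. The Markov chain tree theorem says that the stationary probability of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the products of their $S-1$ transition probabilities (Anantharam & Tsoucas, 1989). Put $\alpha=(1+\eta)/(1-\eta)$, so that $\alpha^S<2$. The theorem gives
$$
\alpha^{-(S-1)}p\le p'\le\alpha^{S-1}p.
$$
Thus $g=\sum_sp'(s)\phi(s)$ lies in $[m/2,2m]$.

For $s\ne s'$, put $F(s,s')=p'(s)q_s(s')$. This edge flow has equal inflow and outflow at each state. It carries at least $\alpha^{-S}\lambda\ge\lambda/2$ across each cut in each direction.

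Sort the states by decreasing $v$, and let $U$ be a nonempty proper initial segment. Sum the optimality equation over $U$ with weights $p'$. Flow balance gives
$$
\begin{aligned}
g\ \ge\ \sum_{s\in U}p'(s)(\phi(s)-g)
&=\sum_{s\in U}\sum_{s'\ne s}F(s,s')\big(v(s)-v(s')\big)\\
&=\sum_{s\notin U,\,s'\in U}F(s,s')v(s')-\sum_{s\in U,\,s'\notin U}F(s,s')v(s')\\
&\ge\frac\lambda2\Big(\min_Uv-\max_{U^c}v\Big).
\end{aligned}
$$
Each of the $S-1$ consecutive gaps of $v$ is therefore at most $4m/\lambda$. $\blacksquare$

From now on let $\delta=1/(32S)$. We divide the window into segments $I_k=\{\tau_k,\dots,\tau_{k+1}-1\}$. Set $\tau_1=n$, and let $\tau_{k+1}$ be the first $t>\tau_k$ in the window at which some pair satisfies
$$
\left|\log\frac{\bar\mu_t(s,a)}{\bar\mu_{\tau_k}(s,a)}\right|>\delta
\qquad\text{or}\qquad N_t(s,a)\ge2N_{\tau_k}(s,a).
$$
If there is no such $t$, set $\tau_{k+1}=2n$. A pair is played at most $N_{\tau_k}(s,a)$ times in $I_k$, so
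$$
\sum_{t\in I_k}\beta_{\tau_k}^2(s_t,a_t)\le40SA\ell. \tag{9}
$$

**Lemma 4.3.** *There is a deterministic integer $K\lesssim S^3A\ell^2$ with $\mathbb P(\tau_{K+1}<2n)\le n^{-6}$.*

*Proof.* In this proof, extend the martingale $\bar\mu_t=\mathbb E[\mu_{\theta_*,n}\mid\mathcal F_t]$ to $t=2n$. By (6), the potential $\Phi_t=-\sum_{s,a}\log\bar\mu_t(s,a)$ lies in $[0,SA\ell]$. Put $z=\bar\mu_{\tau_{k+1}}/\bar\mu_{\tau_k}$. Optional stopping gives $\mathbb E[z\mid\mathcal F_{\tau_k}]=1$, and hence
$$
\mathbb E[\Phi_{\tau_{k+1}}-\Phi_{\tau_k}\mid\mathcal F_{\tau_k}]
=\mathbb E\Big[\sum_{s,a}(z-1-\log z)(s,a)\ \Big|\ \mathcal F_{\tau_k}\Big].
$$
Every summand is nonnegative, and is at least $\delta^2/3$ when $|\log z|>\delta$. Starting from any $\tau_k$, the first stopping condition therefore ends at most $3SA\ell/\delta^2$ segments in conditional expectation. The second ends at most $SA\log_2(2n)$ segments.

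The conditional expected number of remaining nonempty segments is thus at most $K_0=6SA\ell/\delta^2$. By Markov's inequality,
$$
\mathbb P(\tau_{k+\lceil2K_0\rceil}<2n\mid\mathcal F_{\tau_k})\le1/2.
$$
Iterating proves the claim with $K=\lceil2K_0\rceil\lceil9\ell\rceil$. $\blacksquare$

Let $G_k$ be the event that $\tau_k<2n$ and $\mathcal E_{\tau_k}$ holds. It belongs to $\mathcal G_{\tau_k}$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_{\tau_k}]$.

**Lemma 4.4.** *There is a deterministic $B\lesssim S^4A\ell/\kappa$ with the following property. Let $f\ge0$ be a bounded $\mathcal G_{\tau_k}$-measurable function on pairs, and put $m=\langle\bar\mu_{\tau_k},f\rangle$. On $G_k$,*
$$
m\Big(\tfrac13\mathbb E_k|I_k|-B\Big)\le\mathbb E_k\sum_{t\in I_k}f(s_t,a_t)\le m\big(3\,\mathbb E_k|I_k|+B\big).
$$

*Proof.* Write $\tau=\tau_k$ and define
$$
\tilde P(s'|s,a)=\int P_\theta(s'|s,a)\,\frac{\mu_\theta(s,a)\,\nu_\tau(d\theta)}{\bar\mu_\tau(s,a)},\qquad
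Q(s,s')=\sum_a\pi_\tau(a|s)\tilde P(s'|s,a).
$$
Then
$$
p_\tau(s)Q(s,s')=\int\sum_a\mu_\theta(s,a)P_\theta(s'|s,a)\,\nu_\tau(d\theta).
$$
Each $\mu_\theta$ is a flow of its own model. Hence $p_\tau$ is stationary for $Q$, and every cut carries at least $\kappa/2$. Apply Lemma 4.2 to $\phi(s)=\sum_a\pi_\tau(a|s)f(s,a)$, whose mean under $p_\tau$ is $m$. We obtain $v^\pm$ with spans at most $8Sm/\kappa$.

Next we compare $\tilde P$ with the true kernel. By (6), on $G_k$ the probability measure defining $\tilde P$ gives $C_\tau^c$ mass at most $1/n\le\beta_\tau^2$. Integrating (8) with $\theta'=\theta_*$ yields
$$
|P_*-\tilde P|\le\delta\tilde P+33\beta_\tau^2/\delta.
$$
We can therefore write $P_*=P'+P''$ with $|P'-\tilde P|\le\delta\tilde P$ and $|P''|\le33\beta_\tau^2/\delta$.

For $t\in I_k$, the ratio $\pi_t/\pi_\tau$ lies in $[e^{-2\delta},e^{2\delta}]$. The vector
$$
q_t(s')=\sum_a\pi_t(a|s_t)P'(s'|s_t,a)
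$$
is thus within relative error $4\delta=\eta$ of $Q(s_t,\cdot)$, so Lemma 4.2 applies to it. For $v=v^\pm$,
$$
\Big|\mathbb E[v(s_{t+1})-v(s_t)\mid\mathcal G_t]-\sum_{s'}q_t(s')\big(v(s')-v(s_t)\big)\Big|
\le\frac{33S\,\mathrm{sp}(v)}{\delta}\,\mathbb E[\beta_\tau^2(s_t,a_t)\mid\mathcal G_t].
$$
The event $\{t\in I_k\}$ belongs to $\mathcal F_t$, so we may sum over the segment and take $\mathbb E_k$. The increments of $v$ telescope, and (9) bounds the errors. This gives
$$
\frac m2\,\mathbb E_k|I_k|-mB_0\le\mathbb E_k\sum_{t\in I_k}\phi(s_t)\le2m\,\mathbb E_k|I_k|+mB_0,
$$
where $B_0=(8S/\kappa)(1+1320S^2A\ell/\delta)$.

Finally, $\mathbb E[f(s_t,a_t)\mid\mathcal G_t]$ is within a factor $e^{2\delta}<3/2$ of $\phi(s_t)$. The lemma follows with $B=2B_0$. $\blacksquare$

The implied constants in the last two lemmas do not depend on $C_0$. By (4), $KB\lesssim n/C_0$. We now fix $C_0$ so large that $7KB\le n/16$.

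**Theorem 4.5 (Tracking).** *For $t$ in the window, let $f_t$ be a $\mathcal G_t$-measurable function on pairs with $0\le f_t\le n$. Suppose that $f_{\tau_k}/2\le f_t\le2f_{\tau_k}$ for $t\in I_k$. Put*
$$
X=\mathbb E\sum_{t=n}^{2n-1}f_t(s_t,a_t),\qquad
Y=\mathbb E\sum_{t=n}^{2n-1}\langle\bar\mu_t,f_t\rangle,\qquad
M=\sup_\tau\mathbb E\langle\bar\mu_\tau,f_\tau\rangle,
$$
*where $\tau$ ranges over window times. Then*
$$
X\le13Y+\frac{nM}{16}+1,\qquad Y\le13X+\frac{nM}{16}+1.
$$

*Proof.* Let $X_k$ and $Y_k$ be the contributions to $X$ and $Y$ from $I_k$ on the event $G_k$. On that event put $m_k=\langle\bar\mu_{\tau_k},f_{\tau_k}\rangle$, and otherwise put $m_k=0$. Since $\min(\tau_k,2n-1)$ is a window time, $\mathbb Em_k\le M$.

Let $L_k=\mathbb E[m_k|I_k|]$. Lemma 4.4 with $f=f_{\tau_k}$ gives
$$
X_k\le6L_k+2BM,\qquad L_k\le6X_k+3BM.
$$
By the definition of a segment, $Y_k$ and $L_k$ are within a factor $2e^\delta$ of each other. Hence
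$$
X_k\le13Y_k+7BM,\qquad Y_k\le13X_k+7BM.
$$
Sum these over $k\le K$. By Lemmas 4.1 and 4.3, the contributions counted cover the whole window outside an event of probability $3n^{-6}$. That event adds at most $3n^{-4}\le1$ to $X$ or $Y$. $\blacksquare$

### 4.2 Regret Bound Analysis

We use the two directions of Theorem 4.5 in turn. One shows that the pairs needed by the true optimal policy are visited often, which makes the target $\bar\mu_t$ nearly optimal. The other transfers this guarantee from the target to the trajectory.

Define
$$
y_n=n\,\mathbb E\langle\mu_{\theta_*,n},1/N_n\rangle.
$$

**Lemma 4.6.** *For every power of two $n\ge n_0$,*
$$
y_n\le75SA\ell_n+n_0^3/n^2.
$$

*Proof.* Apply Theorem 4.5 with $f_t=1/N_t$. A harmonic sum gives $X\le SA(1+\log2n)\le SA\ell$. For each window time $\tau$,
$$
\mathbb E\langle\bar\mu_\tau,1/N_\tau\rangle=\mathbb E\langle\mu_{\theta_*,n},1/N_\tau\rangle.
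$$
Counts increase with time, so $M\le y_n/n$. The denominator in (4) lies in $[1,2]$ and $\kappa_{2n}\le\kappa_n$, so $\mu_{\theta,2n}\le2\mu_{\theta,n}$. Consequently,
$$
Y\ge n\,\mathbb E\langle\mu_{\theta_*,n},1/N_{2n}\rangle\ge y_{2n}/4.
$$
The second tracking inequality now gives $y_{2n}\le56SA\ell_n+y_n/4$. The claim follows by induction from $y_{n_0}\le n_0$. $\blacksquare$

**Lemma 4.7.** *For every window time $\tau$,*
$$
n\,\mathbb E\langle\bar\mu_\tau,\Delta_*\rangle\lesssim n\epsilon+\sqrt{H\ell ny_n}+DS\ell y_n.
$$

*Proof.* Draw $\theta$ from $\nu_\tau$, independently of $\theta_*$ given $\mathcal F_\tau$. The two models are exchangeable given $\mathcal F_\tau$, and $\mathbb E\langle\bar\mu_\tau,\Delta_*\rangle=\mathbb E\langle\mu_\theta,\Delta_*\rangle$. Put
$$
e=r_\theta-r_*+(P_\theta-P_*)h_*,\qquad u=h_*-h_\theta,\qquad
\Gamma=\epsilon+\mathbb E\langle\mu_\theta,|e|\rangle.
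$$

*Step 1: reduction to $\Gamma$.* The definitions give
$$
u-P_\theta u=\Delta_*-\Delta_\theta-(J_*-J_\theta)-e. \tag{10}
$$
Take the inner product with $\mu_\theta$ and use (1) and (6):
$$
0\le\langle\mu_\theta,\Delta_*\rangle\le J_*-J_\theta+\epsilon+\langle\mu_\theta,|e|\rangle.
$$
The law of $J_*-J_\theta$ is symmetric. It follows that
$$
\mathbb E\langle\mu_\theta,\Delta_*\rangle\le\Gamma,\qquad
\mathbb E|J_*-J_\theta|=2\,\mathbb E(J_\theta-J_*)_+\le2\Gamma.
$$
Together with (10), these bounds give $\mathbb E\langle\mu_\theta,|u-P_\theta u|\rangle\le4\Gamma$.

*Step 2: variances.* For any $v$, applying (1) to $v^2$ gives
$$
\langle\mu_\theta,\sigma_\theta(v)^2\rangle
=\langle\mu_\theta,v^2-(P_\theta v)^2\rangle
\le2\|v\|_\infty\langle\mu_\theta,|v-P_\theta v|\rangle.
$$
We have $|h_\theta-P_\theta h_\theta|\le1+\Delta_\theta$, $\|h_\theta\|_\infty=\mathrm{sp}(h_\theta)$ and $\|u\|_\infty\le D$. Therefore
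$$
\mathbb E\langle\mu_\theta,\sigma_\theta(h_\theta)^2\rangle\le4H,\qquad
\mathbb E\langle\mu_\theta,\sigma_\theta(u)^2\rangle\le8D\Gamma. \tag{11}
$$

*Step 3: estimation error.* Suppose that $\theta,\theta_*\in C_\tau$, and write $\beta=\beta_\tau$ and $\hat P=\hat P_\tau$. Decompose
$$
(P_\theta-P_*)h_*=(P_\theta-\hat P)h_\theta+(P_\theta-\hat P)u+(\hat P-P_*)h_*.
$$
The first and third terms are bounded by the last line of (7). For the second, center $u$ at its mean under $P_\theta$. The middle line of (7) and Cauchy–Schwarz give
$$
|(P_\theta-\hat P)u|\le\sqrt S\,\beta\,\sigma_\theta(u)+2DS\beta^2.
$$
Inequality (8) with parameter $1$ gives $P_*\le2P_\theta+32\beta^2$. Hence
$$
\sigma_*(h_*)^2\le2\sigma_\theta(h_*)^2+32SD^2\beta^2.
$$
Using also $\sigma_\theta(h_*)\le\sigma_\theta(h_\theta)+\sigma_\theta(u)$ and $|r_\theta-r_*|\le2\beta$, we obtain
$$
|e|\lesssim\beta\big(1+\sigma_\theta(h_\theta)+\sqrt S\,\sigma_\theta(u)\big)+DS\beta^2. \tag{12}
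$$
The probability that either model lies outside $C_\tau$ is at most $2n^{-9}$. Since $|e|\le D+1\le n$, that event contributes at most $\epsilon$ to $\Gamma$.

*Step 4: solving for $\Gamma$.* By exchangeability and monotonicity of the counts,
$$
b:=\mathbb E\langle\mu_\theta,\beta^2\rangle\le40\ell y_n/n.
$$
Cauchy–Schwarz, (11) and (12) give
$$
\Gamma\lesssim\epsilon+\sqrt{Hb}+\sqrt{DS\Gamma b}+DSb.
$$
The arithmetic-geometric mean inequality absorbs the term containing $\Gamma$ into the left side. This leaves $\Gamma\lesssim\epsilon+\sqrt{Hb}+DSb$, as required. $\blacksquare$

**Theorem 4.8 (Regret).** *Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies, for every $T\ge1$,*
$$
\mathrm{Reg}_T\lesssim\ell_T\sqrt{HSAT}+D^2S^9A^3\ell_T^4,
$$
*where $\ell_T=\log(8SAT)$ and $H=1+\mathbb E\,\mathrm{sp}(h_*)\le D+1$.*

*Proof.* Every power of two $n<n_0$ has $\epsilon_n>1$, that is, $n<C_0S^8A^3(D+1)\ell_n^3$. Consequently,
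$$
\min(n_0,T)\lesssim DS^8A^3\ell_T^3. \tag{13}
$$
This proves the theorem when $T<n_0$, because $\mathrm{Reg}_T\le T$.

Now let $T\ge n_0$. For each power of two $n\in[n_0,T]$, apply Theorem 4.5 with $f_t=\Delta_*$. Since $Y\le nM$, we get $X\le14nM+1$. Lemmas 4.6 and 4.7 then give
$$
\mathbb E\sum_{t=n}^{2n-1}\Delta_*(s_t,a_t)\lesssim
\ell_T\sqrt{HSAn}+DS^8A^3\ell_T^3
+\sqrt{H\ell_T}\,\frac{n_0^{3/2}}{n^{1/2}}+DS\ell_T\frac{n_0^3}{n^2}.
$$
There are $O(\ell_T)$ such windows, and the three terms that depend on $n$ form geometric series. Since $\Delta_*\ge0$, the last window may extend past $T$. By (3) with $t_0=n_0$,
$$
\mathrm{Reg}_T\lesssim\ell_T\sqrt{HSAT}+DS^8A^3\ell_T^4+DS\ell_Tn_0.
$$
Substituting (13) completes the proof. $\blacksquare$

The window estimates need only a nonincreasing schedule that, from $n_0$ on, is at least the one in (4) and has $\epsilon_n\le1$. The parameter-free choice $\kappa_n=n^{-3/4}$ meets these conditions with $n_0=\mathrm{poly}(D,S,A)$. It gives the same leading term, with remainder $\mathrm{poly}(D,S,A)\,T^{1/4}$.

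Rejection sampling is expensive only at states to which $\bar\mu_t$ gives little mass. Tracking shows that such states are rarely visited.

**Theorem 4.9 (Number of draws).** *The expected number of posterior draws in the first $T$ steps is at most $28ST+O(D^2S^9A^3\ell_T^3)$.*

*Proof.* For $n\ge n_0$, apply Theorem 4.5 with $f_t(s,a)=1/p_t(s)$. Its hypotheses follow from (6) and the definition of a segment. Here $\langle\bar\mu_t,f_t\rangle=S$, so the window uses at most $14Sn$ draws in expectation. These bounds sum to at most $28ST$.

For $n<n_0$, we have
$$
p_t(s)\ge\frac{A\kappa_n}{1+\epsilon_n}\ge\frac1{2S(D+1)}.
$$
Inequality (13) therefore bounds the remaining draws. $\blacksquare$

## 5 Conclusion

Posterior sampling does not need to commit to a model in order to explore a communicating MDP. Weighting each model by its occupancy of the current state gives minimax-optimal leading-order Bayesian regret, up to one logarithm, with fresh draws at every step. The proof rests on the fact that the posterior mean occupancy is a martingale, which changes slowly enough for the trajectory to follow it.

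The result has three limitations. It is Bayesian and requires exact posterior draws. Its lower-order term is large, so it improves on earlier posterior sampling bounds only once $T$ exceeds a high-degree polynomial in $D$, $S$ and $A$. It also does not cover an adaptive opponent, as in Wei et al. (2017), because a policy then no longer determines an occupancy measure.

## Appendix A. The Convergence of Policy Averaging

*Proof of Theorem 3.1, part 1.* Include the earlier draws $\theta_1,\dots,\theta_{t-1}$ in $\mathcal F_t$. This does not change the posterior. The martingale
$$
q_t(s,a)=\mathbb P(\pi_*(s)=a\mid\mathcal F_t)
$$
converges almost surely to $q_\infty(s,a)=\mathbb P(\pi_*(s)=a\mid\mathcal F_\infty)$. Let $U$ be the set of states visited infinitely often, and put
$$
Z=\{(s,a):s\in U,\ q_\infty(s,a)>0\}.
$$
At a visit to $s$, action $a$ has conditional probability at least $(1-W)q_t(s,a)$. By the conditional Borel–Cantelli lemma, every pair in $Z$ is played infinitely often. On $Z$, the quantities $r_*$ and $P_*$ therefore equal the limits of their empirical estimates, and all transitions stay in $U$.

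Draw $\theta$ from the law of $\theta_*$ given $\mathcal F_\infty$, conditionally independently of $\theta_*$. Almost surely, the two models have the same mean rewards and transitions on $Z$. Also $q_\infty(s,\pi_*(s))>0$ and $q_\infty(s,\pi_\theta(s))>0$ for every $s$. Starting in $U$, both policies thus use only pairs in $Z$, and each has the same discounted value in both models.

For $\gamma$ close to one, each policy is optimal in its own model, so their values agree on $U$. Hence, for $s\in U$ and $a=\pi_\theta(s)$,
$$
V_{*,\gamma}(s)=r_*(s,a)+\gamma P_*V_{*,\gamma}(s,a).
$$
Letting $\gamma\to1$ gives $\Delta_*(s,a)=0$. Given $\mathcal F_\infty$ and $\theta_*$, each pair in $Z$ arises in this way with probability $q_\infty(s,a)>0$. Therefore $\Delta_*=0$ on $Z$ almost surely.

Now suppose that $q_\infty(s,a)=0$. By the strong law for bounded martingale differences, only $o(T)$ of the first $T$ draws have $\pi_{\theta_t}(s)=a$. By (5), $\sum_{t\le T}\rho_t(a|s)$ exceeds that number by at most $1/(1-W)$. A second application of the strong law shows that $(s,a)$ is played $o(T)$ times.

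States outside $U$ are visited finitely often. Thus $T^{-1}\sum_{t\le T}\Delta_*(s_t,a_t)\to0$ almost surely. Bounded convergence and (3) finish the proof. $\blacksquare$

*Proof of Theorem 3.1, part 2.* Use the example of Section 3.1 with the uniform prior and $\xi=1/(4T)$. The policy $\pi_\theta$ always plays $\theta$. Each observation multiplies the posterior odds by a factor between $1-2\xi$ and $(1-2\xi)^{-1}$. Since $(1-2\xi)^T\ge1/2$, both models have posterior probability at least $1/3$ up to time $T$, on every history.

Rule (5) can be realized as follows. Draw independent indices $j_t\in\{0,\dots,t\}$ in advance, with
$$
\mathbb P(j_t=0)=W^t,\qquad \mathbb P(j_t=j)=(1-W)W^{t-j}\quad(1\le j\le t).
$$
Play $a_t=\theta_{j_t}$ if $j_t\ge1$, and play a fresh fair bit otherwise. Two consecutive actions use the same draw with probability
$$
\mathbb P(j_t=j_{t+1}\ge1)\le(1-W)^2\sum_{i\ge0}W^{2i+1}=\frac{W(1-W)}{1+W}\le\frac14.
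$$
Condition on all the indices. If the two actions use different draws, the later draw differs from the earlier one with probability at least $1/3$. Hence $\mathbb P(a_{t+1}\ne a_t)\ge1/4$ for $t<T$.

Since $s_{t+1}=a_t$, step $t+1$ pays zero on this event. No action has mean reward above $J_*$, and $J_*\ge1/2$. Summing over $t$ gives $\mathrm{Reg}_T\ge(T-1)/8$. $\blacksquare$
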